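# Continuum armed bandit problem of few drifting linear parameters in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum armed bandit on the unit ball of $\mathbb R^d$ with mean reward $g(A_tx)$, where the unknown $k\times d$ matrix $A_t$ drifts and decorrelates in $\tau=d^{\kappa+o(1)}$ rounds. For every smooth $g$ we determine how many rounds are needed to reach small average regret, in terms of an integer $\ell$ read off the Taylor expansions of $g$. No horizon suffices if $\kappa<2$, and a polynomial one suffices if $\kappa>\max\{2,\ell\}$. In between, a good strategy is easy to track, but finding one takes $\exp(\Theta((d^\ell/\tau)^{1/(\ell-2)}))$ rounds. For $k=1$, and for generic links vanishing to order $\ell$ at the origin, we also find the exact constant in the exponent. The lower bounds hold for all algorithms, and the matching algorithm does not know $g$.

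## 1. Introduction

A player in a continuum armed bandit problem repeatedly picks a strategy from a subset of $\mathbb R^d$ and sees a noisy value of an unknown reward function. Under smoothness alone, small average regret requires exponentially many rounds in $d$ [2]. Further structure is therefore needed in high dimensions.

**Low dimensional models and moving subspaces.** Tyagi, Stich and Gärtner [1], and independently Djolonga et al. [3], considered rewards $g(Ax)$ with $A\in\mathbb R^{k\times d}$ unknown. Under a conditioning assumption from [4], the regret bound of [1] is polynomial in $d$. Later work identified the initial cost of locating $A$, called the burn-in [5, 6, 7, 8]. For $g(u)=u^3$ it is $d^3$ up to logarithms [7].

The last question raised in [1] is what happens when $A$ changes with time. If $A$ barely moves during the static burn-in, one can restart a static algorithm. We show that faster drift brings back the curse of dimensionality, even when it is still slow enough to be tracked. For $g(u)=u^3$ and $\tau=d^{5/2}$, the optimal burn-in is $\exp((\tfrac14+o(1))\sqrt d)$.

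**Other related work.** Brownian and autoregressive rewards were studied in [9, 10], and restarting is the standard treatment of worst-case drift [11]. Khosravi and Huo [12] consider linear rewards on a piecewise constant subspace. To our knowledge, no gap between acquiring and tracking a subspace has been established before in a bandit problem.

Our integer $\ell$ is a Taylor analogue of the leap exponents of Gaussian multi-index models [13, 14]. Stretched exponential times are familiar from tensor PCA, where they arise for Langevin dynamics through a free energy barrier [15] and as running times of spectral methods [16]. Those results concern particular algorithms. Here a barrier constrains every algorithm, whatever its computational power.

**Our contributions.** We prove the trichotomy of the abstract (Theorem 1), compute the exact exponent (Theorem 2), and show that the same power of $d$ governs worst-case drift (Theorem 3). The main new step is the lower bound. It reduces the nonlinear observations to linear ones at negligible cost, and then follows an $L^q$ norm of the posterior whose order $q$ adapts to the player's progress.

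Several ingredients are borrowed. The norms are those of Sibson's information [18]. A monitor that reports only surprising answers is used in private data analysis [17]. Our algorithm uses the gradient estimate of [19] and noisy power iterations as in [6]. It also uses a stochastic gradient step close to that of [8], which we analyse by a change of measure as in [20].

**Organization of the paper.** Section 2 defines the problem and Section 3 states the results. Section 4 contains the analysis and Section 5 lists open questions. The lemmas are proved in the appendix.

## 2. Problem Setup

Let $B_d$ be the Euclidean unit ball. In round $t$ the player chooses $x_t\in B_d$ and receives
$$r_t=g(A_tx_t)+\eta_t ,$$
where the $\eta_t$ are independent standard Gaussians. Noise of variance $\sigma^2$ is covered by replacing $g$ with $g/\sigma$. The link $g:\mathbb R^k\to\mathbb R$ is bounded and $C^\infty$, and each derivative is bounded. In examples we cut $g$ off outside $2B_k$. Put $g^*=\max_{B_k}g$. We assume $g(0)<g^*$, since otherwise one plays $0$.

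Except in Theorem 3, the parameters form the stationary Gaussian chain
$$A_{t+1}=\rho A_t+\iota\,G_{t+1}/\sqrt d,\qquad \rho=e^{-1/\tau},\quad \iota=\sqrt{1-\rho^2},\tag{2.1}$$
where the $G_t$ have independent standard Gaussian entries. The rows of $A_t$ are thus orthonormal up to errors of order $d^{-1/2}$. The player knows $d,k,\tau$ and the horizon $n$.

We fix $k$ and $g$, and let $d\to\infty$ with $\tau=d^{\kappa+o(1)}$. All statements are for large $d$. Positive constants $c,C$ may change from line to line. They may depend on $g$, $\kappa$ and fixed accuracy parameters, but not on $d$ or $n$.

**Regret after $n$ rounds.** The regret is
$$R(n)=\sum_{t=1}^n\mathbb E\Big[\max_{x\in B_d}g(A_tx)-g(A_tx_t)\Big]=\sum_{t=1}^n\big(g^*-\mathbb E g(A_tx_t)+o(1)\big).$$
The *burn-in time* $N_\varepsilon$ is the least $N$ such that, for every $n\ge N$, some algorithm has $R(n)\le\varepsilon n$.

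**The parameter $\ell$.** The *order* of a subspace $V\subseteq\mathbb R^k$ is
$$p(V)=\inf\{p\ge1:\ D^pg(v)[w^p]\ne0\text{ for some }v\in V\cap B_k,\ w\perp V\}.$$
Call $V$ *suboptimal* if $\max_{V\cap B_k}g<g^*$. We define
$$\ell=\sup\{p(V):V\text{ suboptimal}\},\qquad E_p=(d^p/\tau)^{1/(p-2)}\quad(p\ge3).$$
If $\kappa>2$, then $E_p\le d^{1-c}$ and $E_p\le d^{-c}E_{p+1}$.

## 3. Main idea and Results

We begin with a heuristic for $k=1$ and $g(u)=u^p$. Suppose the player holds a unit vector $w$, and let $U=\sqrt d\,A_tw$. The drift pulls $U$ towards zero at a rate linear in $U$. Rewards collected near $w$ push it outwards at a rate proportional to $U^{p-1}$. So $U$ behaves like a diffusion in a potential $U^2/2-U^p/(py^{p-2})$, with $y^2\asymp E_p$. It passes $y$ only by chance, after a time exponential in the height $\frac{p-2}{2p}y^2$ of the barrier. We will prove that no algorithm passes sooner.

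Our algorithm, CAB-DLP, accordingly has two phases.

1. **PHASE 1** (Acquisition phase.) Repeat short randomized attempts until one crosses the barriers and returns a nearly optimal strategy.
2. **PHASE 2** (Tracking phase.) Maintain that strategy by projected gradient ascent.

**Main results.**

**Theorem 1.** *Let $\ell<\infty$ and let $\varepsilon>0$ be sufficiently small in terms of $g$.*

1. *If $\kappa<2$, then $N_\varepsilon=\infty$.*
2. *If $2<\kappa<\ell$, then $cE_\ell\le\log N_\varepsilon\le CE_\ell$.*
3. *If $\kappa>\max\{2,\ell\}$, then $N_\varepsilon\le d^C$.*

**Theorem 2.** *In case 2, suppose that $\{0\}$ is the only suboptimal subspace of order $\ell$. Let $\lambda=\max_{|u|=1}|D^\ell g(0)[u^\ell]|/\ell!$. Then*
$$\log N_\varepsilon=(1+o(1))\,\frac{\ell-2}{2}\left(\frac{2\,d^\ell}{(\ell-1)^{\ell-1}\lambda^2\,\tau}\right)^{1/(\ell-2)} .$$

The hypothesis always holds for $k=1$. It is also generic among links vanishing to order $\ell$ at the origin (Section 4.5).

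**Theorem 3.** *In case 2, fix $0<\zeta<\frac{\kappa-2}{2(\ell-2)}$. Replace (2.1) by the worst sequence, fixed before play, that satisfies*
$$\|A_tA_t^T-I\|\le d^{-\zeta},\qquad\|A_t-A_s\|\le2\sqrt{|t-s|/\tau}\quad\text{for all }s,t.$$
*Then the minimax burn-in time satisfies $\log N_\varepsilon=d^{(\ell-\kappa)/(\ell-2)+o(1)}$.*

In all three theorems the lower bound gives linear regret at every horizon below the threshold, even if $g$ is known. In particular, in case 2 any method that restarts from scratch with a polynomial period has linear regret at all horizons. The upper bounds are attained by CAB-DLP, which is not given $g$ or $\ell$.

## 4. Analysis

### 4.1. Analysis of the barrier

For $p\ge3$ and a constant $\lambda>0$, define $\beta$, $y$ and $\Gamma$ by
$$\beta=p\lambda d^{-p/2}\max_{0\le s\le1}s^{p-1}\sqrt{1-s^2},\qquad \beta y^{p-2}=\sqrt{2/\tau},\qquad\Gamma=\frac{p-2}{2p}y^2.\tag{4.1}$$
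The maximum is at $s^2=1-1/p$, which gives
$$\Gamma=\frac{p-2}{2}\Big(\frac{2}{(p-1)^{p-1}\lambda^2}\Big)^{1/(p-2)}E_p .$$
If $2<\kappa<p$, then $d^c\le y\le d^{1/2-c}$.

**Proposition 1.** *Let $2<\kappa<p\le p(V)$. Suppose that $|D^pg(v)[w^p]|\le p!\,\lambda|w|^p$ for $v\in V\cap B_k$ and $w\perp V$. Then, uniformly over $n$ and over algorithms,*
$$\mathbb P\big(\operatorname{dist}(A_tx_t,V)>y/\sqrt d\text{ for some }t\le n\big)\le n\,e^{-(1-o(1))\Gamma}.$$

Let $m=\dim V^\perp\ge1$. Split $A_t$ into its $V$-component $A_t^V$ and its $V^\perp$-component $Z_t/\sqrt d$. These are independent chains. The stationary law $\gamma$ of $Z_t$ is standard Gaussian on $\mathbb R^{m\times d}$.

We condition on the player's internal randomness and on the whole path $A^V$. For small $c$, we have $\|A_t^V\|\le1+d^{-c}$ in all rounds except with probability $ne^{-2\Gamma}$, and we assume this. Now $x_t$ and $v_t=A_t^Vx_t$ are functions of the earlier rewards, and
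$$r_t=H_t(Z_tx_t)+\eta_t,\qquad H_t(z)=g(v_t+z/\sqrt d).$$

**The monitor.** Divide time into blocks of $L=\lceil2\tau\log d\rceil$ rounds. Add an initial block in which $x_t=0$. Put $\Delta=y^{1/4}$.

The monitor exists only in the analysis. It holds a matrix $W$ with at most $m$ orthonormal columns and an approximation $Y$ of $Z_tW$. Both are emptied at the start of each block. In round $t$ it forms $x^\perp=x_t-WW^Tx_t$ and raises an *alarm* if
$$|Z_tx^\perp|>\Delta\quad\text{or}\quad\|Z_tW-Y\|_F>1/\Delta .$$
At an alarm it performs three steps.

- It adds an orthonormal column to $W$, so that the resulting $W'$ has $x_t$ in its range.
- It rounds $Z_tW'$ to a fixed grid of mesh $c/d$, obtaining a *message* $Y'$ with $\|Z_tW'-Y'\|_F\le1/d$.
- It replaces $(W,Y)$ by $(W'O,Y'O)$, where the columns of $O$ are an orthonormal basis of the row space of $Y'$.

Let $(W_t,Y_t)$ be the state after round $t$, and put $x_t^\perp=x_t-W_tW_t^Tx_t$. After an alarm, $Y'W'^Tx_t^\perp=0$, so $|Z_tx_t^\perp|\le1/d$. Hence in every round $Z_t$ lies in the convex set
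$$\mathcal C_t=\{Z:\ \|ZW_t-Y_t\|_F\le1/\Delta,\ |Zx_t^\perp|\le\Delta\}.$$
Define the *level* $u_t=(\|Y_t\|_F-m-1)_+$. The function $Z\mapsto\|ZW_t\|_F$ is 1-Lipschitz and has mean at most $m$ under $\gamma$. Gaussian concentration gives
$$\gamma(\mathcal C_t)\le e^{-u_t^2/2}.\tag{4.2}$$

Fix $\delta\in(0,1/2)$ and put $y_*=(1-\delta)y$. Let $T$ be the first round with $u_t\ge(1-\delta)y_*$. Before $T$ we have $|Z_tx_t|\le y$, so it suffices to bound $\mathbb P(T\le n)$.

**Lemma 1.** *Except with probability $e^{-2\Gamma}$, a given block contains at most $y^{3/2}\log^2d$ alarms before time $T$.*

**Reduction to linear observations.** Put $y_0=y/\log d$. Call a block *quiet* if it ends before $T$ and $u_t\le y_0$ throughout. The initial block is quiet. Let the last quiet block start at round $t_0+1$. Then $(t_0,T]$ consists of that block, $j\ge0$ complete blocks that are not quiet, and a final block ending at $T$, possibly incomplete.

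Fix values of $T$ and $j$, and a string of messages, with their times, that has this pattern. The levels $u_t$ are then deterministic. Running the monitor's updates with this string defines $W_t,Y_t,\mathcal C_t$ as functions of the rewards before $t$. Condition on the history up to $t_0$, including $Z_{t_0}$, and assume $\|Z_{t_0}\|_F\le d$. The string can occur only on the event
$$\mathcal E=\{Z_t\in\mathcal C_t\text{ for all }t_0<t\le T\}.$$

**Lemma 2.** *For $t_0<t<T$ there are a number $\bar r_t$ and a matrix $\Lambda_t$, determined by the earlier rewards, such that $\|\Lambda_t\|_F\le(1+o(1))\beta u_t^{p-1}$ and*
$$|H_t(Zx_t)-\bar r_t-\langle\Lambda_t,Z\rangle|\le Cy^{3/4}\tau^{-1/2}\qquad(Z\in\mathcal C_t).$$

Let $\mathbb Q$ be the law under which $r_t=\bar r_t+\langle\Lambda_t,Z_t\rangle+\eta_t$ for $t_0<t<T$, with the same chain $Z$ and the same player.

**Lemma 3.** $\ \log\mathbb Q(\mathcal E)\le-(1-\delta)^4\Gamma+o(\Gamma)-cjy^2/\log^pd$, *uniformly in $j$ and the string.*

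*Proof of Proposition 1.* Let $R_t=H_t(Z_tx_t)-\bar r_t-\langle\Lambda_t,Z_t\rangle$ if $Z_t\in\mathcal C_t$, and $R_t=0$ otherwise. On $\mathcal E$ we have $d\mathbb P/d\mathbb Q=\prod_te^{R_t\eta_t-R_t^2/2}$, where $\eta_t$ is the noise under $\mathbb Q$. Since $R_t$ is determined before $\eta_t$ is drawn, Lemma 2 bounds the moment of order $1/\delta$ of this product by $\exp(C(j+2)y^{3/2}\log d)$. Hölder's inequality gives
$$\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)^{1-\delta}\exp\big(C(j+2)y^{3/2}\log d\big).$$

Except with probability $Cne^{-2\Gamma}$, the conclusion of Lemma 1 holds in all blocks and $\|Z_t\|_F\le d$ in all rounds. Each message then has $d^{O(1)}$ possible times within its block and $d^{O(1)}$ possible values. So at most $\exp(C(j+2)y^{3/2}\log^3d)$ strings need be considered. Summing over strings, $j$ and $T$,
$$\mathbb P(T\le n)\le Cne^{-2\Gamma}+ne^{-(1-\delta)^5\Gamma+o(\Gamma)}\sum_{j\ge0}e^{C(j+2)y^{3/2}\log^3d-cjy^2/\log^pd}.$$
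Because $y\ge d^c$, the sum is $e^{o(\Gamma)}$. As $\delta$ is arbitrary, the proposition follows. ∎

Fast drift needs only an integration by parts, as in the van Trees inequality.

**Proposition 2.** *Every algorithm satisfies $\mathbb E|A_tx_t|^2\le C(1/d+\tau/d^2)$ for all $t$.*

*Proof.* The matrices $A_s-\rho^{t-s}A_t$, $s<t$, are jointly independent of $A_t$. Condition on them and on the player's randomness. The logarithm of the joint density of $A_t$ and $r_1,\dots,r_{t-1}$ has gradient $-dA_t+S$ in $A_t$, where
$$S=\sum_{s<t}\rho^{t-s}\eta_s\nabla g(A_sx_s)x_s^T,\qquad\mathbb E\|S\|_F^2\le C\tau .$$
Integrate by parts against the field $A\mapsto Ax_tx_t^T$, whose divergence is at most $k$. This gives $d\,\mathbb E|A_tx_t|^2\le k+(C\tau\,\mathbb E|A_tx_t|^2)^{1/2}$, and the claim follows. ∎

### 4.2. Analysis of the acquisition phase

Assume now that $\kappa>2$ and $\ell<\infty$. Call a stretch of the path *$(\nu,h)$-regular* if
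$$\|A_sA_t^T-e^{-|t-s|/\tau}I\|\le\nu\quad\text{whenever }|t-s|\le h\tau.\tag{4.3}$$
For such $s,t$ this implies $\|A_t-A_s\|^2\le2|t-s|/\tau+4\nu$. Under (2.1), and for $\nu\le1$, Bernstein's inequality shows that (4.3) fails for a given pair with probability at most $Ce^{-cd\nu^2}$.

Below, the $z_t$ are fresh uniform unit vectors and $z'$ is uniform in $B_d$.

**Lemma 4.** *Fix the path and a constant $\omega\in(0,1)$. Let $(\xi_t,\chi_t)$ be independent pairs, independent of the $z_t$ and the noise, with $|\xi_t|\le1-\omega$ and $|\chi_t|\le C$. Play $\xi_t+\omega z_t$ for $M\ge d$ rounds, and put $\widehat\nabla=\frac{d}{\omega M}\sum_t\chi_tr_tz_t$. Then*
$$\mathbb E\widehat\nabla=\frac1M\sum_tA_t^T\,\mathbb E\big[\chi_t\nabla g(A_t\xi_t+\omega A_tz')\big].$$
*The error $\widehat\nabla-\mathbb E\widehat\nabla$ has norm at most $Cd/\sqrt M$, except with probability $e^{-d}$. Its inner product with a fixed unit vector is at most $\sqrt{d/M}\log d$ in absolute value, except with probability $2e^{-c\log^2d}$.*

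**Probes.** Open a *window* of $h\tau$ rounds with $h\le\omega$, and count time from its start. Assume the path is $(d^{-c},h)$-regular there, and that $h\tau\ge d^{2+c}$. We say that $w\in\mathbb R^d$ *represents* $u\in\mathbb R^k$ *within* $\theta$ if $|e^{s/\tau}A_sw-u|\le\theta$ in all remaining rounds $s$ of the window.

A *probe* of order $p$ and length $M$ takes vectors $x,w$ with $|x|\le1-3\omega$ and $|w|\le\omega/p$. It returns the vector $\widehat\nabla$ of Lemma 4 for
$$\xi_t=e^{t/\tau}(x+j_tw),\qquad\chi_t=e^{-t/\tau}2^{p-1}(-1)^{p-1-j_t},\qquad j_t\sim\mathrm{Bin}(p-1,\tfrac12).$$
These weights take a finite difference of order $p-1$ of the gradient.

**Lemma 5.** *Let $p\ge2$, and let $v$ and a unit vector $e$ satisfy $D^pg(v)[e^{p-1},\cdot]=\lambda'e$ with $\lambda'\neq0$. There is a constant $K_0\ge1$ with the following property. Let $x$, with $|x|\le1-3\omega$, represent $v$ within $d^{-c}$. Let $\mu_0\le d^{-c}$ satisfy one of:*

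*(a) $p\ge3$, $\ \mu_0\ge d^{-1/2+c}$ and $h\tau\mu_0^{2p-4}\ge K_0d^2$;*

*(b) $\mu_0=d^{-1/2}$ and $h\tau\ge d^{p+c}$.*

*Call $w_0$ a seed if $|w_0|\le\omega/p$ and it represents $\mu_0e$ within $d^{-c}\mu_0$ during the first probe below. Given the path:*

*(i) From a seed, $O(\log\log d)$ probes of total length at most $h\tau/k$ produce, with probability $1-o(1)$, a vector $b$ that represents $e$ within $d^{-c'}$ for some $c'>0$ and satisfies $|b-A_0^Te|\le C\sqrt h+o(1)$. In case (b), $O(1)$ probes suffice.*

*(ii) A uniformly random vector of length $\omega/p$ is a seed with probability at least $d^{-C}e^{-Cd\mu_0^2}$.*

*The constants $K_0$ and $C$ do not depend on $h$.*

**Ignition.** Random seeds give the right order of the exponent. To get the exact constant, the player should forget at the same rate as the environment.

Let $p=p(\{0\})>\kappa$ and $P(u)=D^pg(0)[u^p]/p!$. Let $\lambda$ be the maximum of $|P|$ on the unit sphere, attained at $e$. After subtracting $g(0)$ from the rewards and possibly changing their sign, we have $g(0)=0$ and $P(e)=\lambda$. An *ignition run* starts from a uniform unit vector $w_0$ and iterates
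$$x_t=\Big(1-\frac1{\log d}\Big)\frac{\sqrt{p-1}\,w_t+z_t}{\sqrt p},\qquad w_{t+1}=\rho w_t+\iota\,r_tz_t.\tag{4.4}$$

**Lemma 6.** *Fix $K>1$ and $\delta,c_0>0$, and define $y,\Gamma$ by (4.1). There are $T=O(\tau)$ and $\mu$ with $Ky\le\mu\sqrt d\le(K+1)y$ such that, given any past, with probability at least $e^{-(1+\delta)\Gamma}$ one of the following holds:*

- *$\|A_tA_t^T-I\|>d^{-c_0}$ for some $0\le t\le T$;*
- *all strategies of the run lie in $B_d$, $|w_T|\le2$, and $w_T$ represents $\mu e$ within $d^{-c}\mu$ in a window opened at time $T$.*

**Handling the unknown link.** These procedures use only a few numbers that depend on $g$, so the player can guess them.

A *recipe* of size $J$ is a list of at most $J$ instructions. Each instruction draws a uniform unit vector, performs an ignition run, opens a window, or performs a probe. The vector arguments and the final output are linear combinations of earlier vectors. All numerical parameters are multiples of $d^{-J}$ in $[-d^J,d^J]$. There are $d^{O(J^3)}$ such recipes.

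An *attempt* occupies a slot of $\lceil\tau\log d\rceil$ rounds. It draws $J\ge1$ with probability $2^{-J}$ and runs a uniformly random recipe of that size. It then plays the output $d$ times, and the average reward is its *score*. The attempt is abandoned if it would leave $B_d$ or overrun the slot. It *succeeds* if its output $x$ satisfies $g(A_tx)\ge g^*-\varepsilon$ when produced.

**Proposition 3.** *Fix $c_0>0$. Let $h$ be a sufficiently small constant, or $h=d^{-c_1}$ with $0<c_1<\kappa-2$. Given the past, with probability at least $q$ an attempt succeeds or the path is not $(d^{-c_0},h)$-regular in its slot, where:*

- *$q=\exp(-CE_\ell/h)$ if $\kappa<\ell$;*
- *$q=d^{-C}$ if $\kappa>\ell$ and $h$ is constant;*
- *$q=e^{-(1+o(1))\Gamma}$, with $p=\ell$ in (4.1), in the setting of Theorem 2 with $h$ constant.*

*The first two bounds also hold for each fixed path.*

*Proof.* We first build a chain of subspaces, starting from $V=\{0\}$. While $V$ is suboptimal, let $p=p(V)\le\ell$. By continuity there is $v\in V$ with $|v|<1$ such that $D^pg(v)$ does not vanish on $V^\perp$.

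If $p=1$, let $e$ be the normalized $V^\perp$-component of $\nabla g(v)$. If $p\ge2$, let $e$ maximize $|D^pg(v)[e^p]|$ over unit vectors of $V^\perp$. The $V^\perp$-component of $D^pg(v)[e^{p-1},\cdot]$ is then a nonzero multiple of $e$. Its $V$-component is zero, because $D^{p-1}g(\cdot)[e^{p-1}]$ vanishes on $V\cap B_k$. So Lemma 5 applies to $v$ and $e$.

Add $e$ to $V$ and repeat. After at most $k$ stages, $V$ contains a point $v^*$ with $|v^*|<1$ and $g(v^*)>g^*-\varepsilon$. Choose $\omega$ so that $v^*$ and all the points $v$ have norm at most $1-4\omega$.

The recipe follows this chain within one window. Suppose that $b_1,\dots,b_i$ represent $e_1,\dots,e_i$ within $d^{-c}$ and lie within $C\sqrt h+o(1)$ of $A_0^Te_1,\dots,A_0^Te_i$. Then $x(v)=\sum_j\langle v,e_j\rangle b_j$ represents the next point $v$ within $d^{-c}$, and $|x(v)|\le1-3\omega$ if $h$ is small.

For $p\ge2$, Lemma 5 supplies $b_{i+1}$. For $p=1$, Lemma 4 shows that one probe of length $\lceil d^{2+c}\rceil$, with $c$ small, represents $\nabla g(v)$ within $d^{-c}$ and lies within $C\sqrt h+o(1)$ of $A_0^T\nabla g(v)$. A linear combination with $b_1,\dots,b_i$ gives $b_{i+1}$. The final output $e^{t/\tau}x(v^*)$ is a success.

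It remains to pay for the seeds. If $\kappa>\ell$, use case (b) throughout. If $\kappa<\ell$, use case (b) for $p=2$. For $p\ge3$ use case (a) with
$$d\mu_0^2=\max\{(K_0/h)^{1/(p-2)}E_p,\ \sqrt{E_\ell}\}.$$

In the setting of Theorem 2, only the first stage has order $\ell$, so the later seeds cost a factor $e^{-o(E_\ell)}$. For the first seed take $\omega w_T/(2\ell)$ from Lemma 6, with $K$ large enough for (a) and $\delta$ arbitrarily small. Then condition on the path in the window and continue as above.

Finally, rounding the parameters perturbs each linear combination by at most $d^{-J+O(1)}$, which the error terms absorb once $J$ exceeds a constant. Thus $J=O(\log\log d)$ suffices, and $J=O(1)$ if $\kappa>\ell$. The recipe is drawn with probability at least $e^{-\log^2d}$, respectively $d^{-C}$. Multiplying the probabilities gives the three bounds. ∎

### 4.3. Analysis of the tracking phase

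Let $\Pi$ be the projection onto $(1-\varepsilon)B_d$. A *tracking step* at $x$ computes $\widehat\nabla$ from Lemma 4 with $\xi_t=x$, $\chi_t=1$, $\omega=\varepsilon$ and $M=\lceil d\sqrt\tau\rceil$. It then moves to $\Pi(x+\varepsilon\widehat\nabla)$.

**Lemma 7.** *Let $\varepsilon$ be small in terms of $g$, and fix a real number $g_0$. Suppose that, uniformly, $\|A_tA_t^T-I\|=o(1)$ and $\|A_t-A_s\|=o(1)$ for $|t-s|\le M$. If tracking starts with $g(A_tx)\ge g_0$, then with probability $1-o(1)$ it keeps $g(A_tx)\ge g_0-\varepsilon$ for $2e^{d/\log d}$ rounds.*

### 4.4. Bounding the total regret

> **Algorithm 1: CAB-DLP.** Input: $d,\tau,n,\varepsilon$.
>
> If $n>2e^{d/\log d}$, split the horizon into periods of length between $\frac12e^{d/\log d}$ and $2e^{d/\log d}$, and treat each separately.
>
> **PHASE 1.** Make attempts for $\lceil\varepsilon n\rceil$ rounds and record the best score $\hat g$. Then make attempts until some output $x$ scores at least $\hat g-2\varepsilon$.
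>
> **PHASE 2.** Immediately start tracking steps from $(1-\varepsilon)x$, and continue to the end.

*Proof of Theorems 1–3.*

**Upper bounds.** Consider one period, and let $q$ be as in Proposition 3, with $h$ constant. Suppose $\varepsilon n\ge2(d/q)\tau\log d$.

With probability $1-o(1)$ the whole period is $(\log^{-1/4}d,1)$-regular. Every score is then within $o(1)$ of the corresponding mean reward, again with probability $1-o(1)$, and so is at most $g^*+o(1)$.

Since $\log(1/q)\le d^{1-c}$, we can fix $c_0$ so small that, with probability $1-o(1)$, the first $\lceil d/q\rceil$ slots of each of the two searches are $(d^{-c_0},1)$-regular. By Proposition 3, with probability $1-o(1)$ the first search contains a success, and the second stops within $\varepsilon n$ rounds. The accepted strategy has mean reward at least $g^*-3\varepsilon-o(1)$.

Lemma 7 and the Lipschitz continuity of $g$ now give $R(n)\le C_g\varepsilon n$, where $C_g$ depends only on $g$. Rescaling $\varepsilon$ gives $N_\varepsilon\le d^C/q$. This proves the upper bounds of Theorems 1 and 2.

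The paths of Theorem 3 satisfy the hypothesis of Lemma 7. They are $(d^{-\zeta}+C\sqrt h,\,h)$-regular for every $h\le1$. The same argument with $h=d^{-c_1}$ gives $\log N_\varepsilon\le Cd^{c_1}E_\ell$ for every small $c_1>0$.

**Lower bounds.** If $\kappa<2$, Proposition 2 gives $R(n)\ge(g^*-g(0)-o(1))n$ for all $n$.

If $2<\kappa<\ell$, apply Proposition 1 to a suboptimal $V$ of order $p=\ell$. For fixed $\delta>0$ and all $n\le e^{(1-\delta)\Gamma}$, it gives
$$R(n)\ge\Big(g^*-\max_{V\cap B_k}g-o(1)\Big)n .$$
This completes Theorem 1, and the choice $V=\{0\}$ completes Theorem 2.

For such $n$, the chain (2.1) violates the conditions of Theorem 3 with probability at most $Cn^2e^{-cd^{1-2\zeta}}=o(1)$. Hence every algorithm has the same linear regret on some admissible path. ∎

### 4.5. Remarks on the parameter $\ell$

If $\nabla^2g(0)$ is nonsingular, then $\ell\le2$, because a proper subspace $V$ of order at least 3 has $V^\perp\subseteq\ker\nabla^2g(0)$. This covers the smooth links in [1, Proposition 3], which therefore have a single threshold at $\kappa=2$.

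The general assumption of [1], that the gradient covariance has $k$-th singular value $\alpha\ge d^{-O(1)}$, does not exclude the intermediate regime. The link $u^p$ has $\alpha\asymp d^{1-p}$ and $\ell=p$. The obstruction can also lie away from the origin: $u_1+2u_2^4$ has $\ell=4$, attained by the first coordinate axis.

Suppose that $g-g(0)$ has leading Taylor form $P$ of degree $p\ge3$. A proper nonzero subspace $V$ of order at least $p$ forces $P(v+w)=P(v)+P(w)$ for $v\in V$, $w\perp V$. If $\dim V=j$, this imposes at least $2j(k-j)$ independent linear conditions on $P$, whereas $V$ has $j(k-j)$ degrees of freedom. So for almost every $P$ we have $\ell=p$, and the hypothesis of Theorem 2 holds.

If $\ell=\infty$ and $\kappa>2$, Proposition 1 applies with arbitrarily large $p$. For each $\delta>0$, the regret is then linear up to horizon $\exp(d^{1-\delta})$.

## 5. Concluding Remarks

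For rewards with few linear parameters, tracking needs a coherence time above $d^2$, while acquisition in polynomial time needs one of about $d^\ell$. Between these scales the burn-in is stretched exponential. In the setting of Theorem 2, the simple recursion (4.4) crosses the barrier with the best possible exponent.

**Future work.** We have not determined the constant when a nonzero subspace attains $\ell$. Proposition 1 reveals $A^V$ to the player for free, and this may lose a constant factor in the exponent. The boundary cases $\kappa=2$ and $\kappa=\ell$ remain open, as does drift chosen in response to the player's actions. We have not optimized the polynomial in case 3 of Theorem 1, and a practical algorithm would need to replace the guessing of recipes.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Count only alarms in the block that precede $T$. Let $N_1$ of them have $|Z_tx^\perp|>\Delta$, and let $N_2$ be the number of the others. Put $X_t=Z_tW_t$. Before $T$ we have $\|X_t\|_F\le y$.

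Each alarm counted by $N_2$ follows an earlier alarm in the block. At most $Ly^{3/2}/\tau$ of them come more than $\tau y^{-3/2}$ rounds after the preceding alarm. Call the rest *quick*.

Condition on the past at an alarm time $s<T$. For $t-s\le\tau y^{-3/2}$, the matrix $Z_tW_s-Y_s$ is Gaussian. Its mean has norm at most $y^{-1/2}+1/d$, and its entries have variance at most $2y^{-3/2}$. So the next alarm is quick with probability at most $C\tau e^{-cy}$. The probability of $\lceil y^{3/2}\rceil$ quick alarms is therefore at most $(CL\tau e^{-cy})^{y^{3/2}}\le e^{-cy^{5/2}}$. Outside this event, $N_2\le Cy^{3/2}\log d$.

Next, $Z_tW_{t-1}=\rho X_{t-1}+\iota G_tW_{t-1}$, and so
$$\|Z_tW_{t-1}\|_F^2\ge\|X_{t-1}\|_F^2-2y^2/\tau+2\rho\iota\langle X_{t-1},G_tW_{t-1}\rangle .$$
The last terms, stopped at $T$, are conditionally centred Gaussian with total variance at most $Cy^2\log d$. Their partial sums stay above $-y^2\log d$, except with probability $e^{-cy^2\log d}$.

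Without an alarm, $X_t=Z_tW_{t-1}$. At an alarm, $\|X_t\|_F\ge\|Z_tW'\|_F-2/d$, which gives
$$\|X_t\|_F^2\ge\|Z_tW_{t-1}\|_F^2+|Z_tx^\perp|^2-1 .$$
Summing over the block, $N_1\Delta^2-N_1-N_2\le Cy^2\log d$. Hence $N_1\le Cy^{3/2}\log d$. ∎

### A.2. Proof of Lemma 2

For $1\le i<p$, the restriction of $D^ig(v)$ to $V^\perp$ vanishes for $v\in V\cap B_k$. As a function of $v\in V$, it therefore vanishes to infinite order on the boundary of that ball. Since $|v_t|\le1+d^{-c}$, its value at $v_t$ is smaller than any power of $1/d$.

Let $\tilde H_t$ be $H_t$ minus its Taylor polynomial of degree $p-1$ at $0$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal [21]. By Taylor's formula and $d^{-p/2}y^{p-2}\asymp\tau^{-1/2}$, for $|z|\le2y$ we have
$$|\nabla\tilde H_t(z)|\le(1+o(1))p\lambda d^{-p/2}|z|^{p-1},\qquad|\nabla H_t(z)-\nabla\tilde H_t(z)|+\|\nabla^2H_t(z)\|\le C\tau^{-1/2}.$$

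Put $\hat z=Y_tW_t^Tx_t$ and $\bar r_t=H_t(\hat z)$. Let $\varrho=\nabla\tilde H_t(u_t\hat z/\|Y_t\|_F)$, with $\varrho=0$ if $u_t=0$, and let $\Lambda_t=\varrho\,(x_t^\perp)^T$. With $s=|W_t^Tx_t|$, the argument of $\nabla\tilde H_t$ has norm at most $su_t$, and $|x_t^\perp|\le\sqrt{1-s^2}$. This gives the bound on $\|\Lambda_t\|_F$.

That argument is within $m+1$ of $\hat z$, so $|\varrho-\nabla H_t(\hat z)|\le C\tau^{-1/2}$. For $Z\in\mathcal C_t$,
$$Zx_t=\hat z+(ZW_t-Y_t)W_t^Tx_t+Zx_t^\perp,$$
where the last two terms have norms at most $1/\Delta$ and $\Delta$. The error of the linear approximation is thus at most $C\tau^{-1/2}(y/\Delta+\Delta^2+\Delta)\le Cy^{3/4}\tau^{-1/2}$. ∎

### A.3. Proof of Lemma 3

Let $\varphi$ be the standard normal density, and let $\mathcal Uf(Z)=\mathbb Ef(\rho Z+\iota G)$ with $G\sim\gamma$. Consider $(Z_t,r_{t_0+1},\dots,r_{t-1})$ under $\mathbb Q$, restricted to the event that $Z_s\in\mathcal C_s$ for $t_0<s\le t$. Let $f_t$ be its density with respect to $\gamma$ times Lebesgue measure. By reversibility,
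$$f_{t+1}=1_{\mathcal C_{t+1}}\;\mathcal U\big[f_t\,\varphi(r_t-\bar r_t-\langle\Lambda_t,\cdot\rangle)\big].$$
The first function $f_{t_0+1}$ is log-concave in $Z$, and is bounded by $\iota^{-md}e^{\|Z_{t_0}\|_F^2/2}\le e^{d^2}$. Products and marginals of log-concave functions are log-concave [22], so every $f_t$ is log-concave in $Z$.

For $0<a\le1$ write $\|\cdot\|_{1/a}$ for the norm of $L^{1/a}(\gamma)$, and put
$$\Psi_t(a)=\log\int\|f_t\|_{1/a}\,dr_{t_0+1}\cdots dr_{t-1}.$$
Then $\log\mathbb Q(\mathcal E)=\Psi_T(1)$.

**Three inequalities.** For log-concave $f$ and $(1-a)\|\Lambda\|_F^2<a^2$,
$$\int\|f\,\varphi(r-\langle\Lambda,\cdot\rangle)\|_{1/a}\,dr\le\|f\|_{1/a}\Big(1-\frac{1-a}{a^2}\|\Lambda\|_F^2\Big)^{-a/2}.\tag{A.1}$$
To prove this, let $Z$ have law proportional to $f^{1/a}\gamma$, and let $X$ be $\langle\Lambda,Z\rangle$ minus its mean. A law with log-concave density relative to $\gamma$ has covariance at most the identity [22]. Applying this to exponential tilts gives $\mathbb Ee^{sX}\le e^{s^2\|\Lambda\|_F^2/2}$ for all real $s$. After shifting $r$, Jensen's inequality shows that the left side of (A.1), divided by $\|f\|_{1/a}$, is
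$$\int\varphi(r)\big(\mathbb Ee^{(rX-X^2/2)/a}\big)^a\,dr\le\big(\mathbb Ee^{(1-a)X^2/(2a^2)}\big)^a .$$
Averaging the bound on $\mathbb Ee^{sX}$ over $s\sim N(0,(1-a)/a^2)$ yields (A.1).

Nelson's hypercontractive inequality [23] states that
$$\|\mathcal Uf\|_{1/a'}\le\|f\|_{1/a},\qquad\text{where }\ \frac1{a'}-1=e^{2/\tau}\Big(\frac1a-1\Big).\tag{A.2}$$
Finally, Hölder's inequality and (4.2) give, for $a'\le a''\le1$,
$$\|1_{\mathcal C_t}f\|_{1/a''}\le e^{-(a''-a')u_t^2/2}\|f\|_{1/a'}.\tag{A.3}$$

**Choice of the exponents.** Put
$$\mathsf a(u)=(u/y_*)^{p-2},\qquad I(a)=\tfrac12y_*^2a^{2/(p-2)},\qquad F(a)=\int_0^aI .$$
Then $I(\mathsf a(u))=u^2/2$ and $F(1)=(1-\delta)^2\Gamma$. Let $t_1=t_0+L$ and $a_{t_0+1}=1-d^{-2}$. For $t+1<T$, with $a_t'$ as in (A.2), define
$$a_{t+1}=\begin{cases}\max\{a_t',\mathsf a(y_0)\},&t+1\le t_1,\\ \max\{a_t',\mathsf a(u_{t+1})\},&t+1>t_1.\end{cases}$$
These numbers depend only on the string, and $a_t\ge\mathsf a(u_t)$. By Lemma 2 and (4.1),
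$$\|\Lambda_t\|_F^2\le(1+o(1))\frac2\tau u_t^2\Big(\frac{u_t}y\Big)^{2p-4}\le(1+o(1))(1-\delta)^2\,\frac2\tau u_t^2a_t^2 .$$
Note that $u_t^2\le2I(a_t)$ and $y^2/\tau=o(1)$. So the logarithm of the factor in (A.1) is at most $Cu_t^2/\tau$, and it is also at most
$$(1+o(1))(1-\delta)^2D_t,\qquad D_t=\frac2\tau a_t(1-a_t)I(a_t).\tag{A.4}$$

**The quiet block.** Since $\|f\|_{1/a}\le\|f\|_\infty^{1-a}\|f\|_1^a$, we have $\Psi_{t_0+1}(a_{t_0+1})\le1$. By (A.1)–(A.3), $\Psi_{t_1}(a_{t_1})\le1+Cy_0^2\log d$.

Without the maximum in its definition, $1/a_t-1$ would exceed $d^2/2$ by the end of the block. Hence $a_{t_1}=\mathsf a(y_0)$. The potential
$$\Phi_t=\Psi_t(a_t)+F(a_t)$$
therefore satisfies $\Phi_{t_1}\le o(\Gamma)$.

**Later rounds.** From (A.2), $a_t-a_t'=(1+o(1))\frac2\tau a_t(1-a_t)$ and $a_t'\ge e^{-2/\tau}a_t$. Hence
$$F(a_t)-F(a_t')=(1+o(1))D_t .$$
If $a_{t+1}>a_t'$, then $F(a_{t+1})-F(a_t')\le(a_{t+1}-a_t')u_{t+1}^2/2$, and (A.3) cancels this increase. Together with (A.4), we obtain
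$$\Phi_{t+1}\le\Phi_t-\delta D_t\qquad(t_1\le t<T-1).$$

In this range $a_t\le1-\delta$. Each of the $j$ blocks that are not quiet contains a round with $a_t\ge\mathsf a(y_0)$. For the next $\lfloor\tau\rfloor$ rounds we have $a_t\ge e^{-2}\mathsf a(y_0)$, so these rounds contribute at least $cy^2/\log^pd$ to $\sum D_t$. We omit the last of the $j$ blocks, so that all these rounds precede $T-1$. No round is counted more than twice. Therefore
$$\Phi_{T-1}\le o(\Gamma)-cjy^2/\log^pd .$$

**The last round.** Take $a'=a'_{T-1}$ and $a''=1$ in (A.3). Since $u_T\ge(1-\delta)y_*$ and $F(1)-F(a')\le(1-a')y_*^2/2$,
$$\Psi_T(1)\le\Phi_{T-1}-F(a')-(1-a')u_T^2/2\le\Phi_{T-1}-(1-\delta)^2F(1).\qquad∎$$

### A.4. Proof of Lemma 4

The divergence theorem gives $\mathbb E[f(x+\omega z_t)z_t]=(\omega/d)\,\mathbb E\nabla f(x+\omega z')$ for smooth $f$ [19]. This yields the mean.

For a unit vector $\theta$, the variables $\chi_tr_t\langle\theta,z_t\rangle$ are independent and have subexponential norm at most $C/\sqrt d$. By Bernstein's inequality, their centred sum exceeds $s\sqrt{M/d}$ in absolute value with probability at most $2e^{-c\min\{s^2,\,s\sqrt M\}}$. Take $s=\omega\log d$ for a fixed direction. For the norm, take $s=C\sqrt d$ on a $\frac12$-net of the sphere of size at most $5^d$. ∎

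### A.5. Proof of Lemma 5

(i) Suppose that $w$ represents $\mu e$ within $\theta\mu$ during a probe, where $\theta\le1$ and $\mu\le d^{-c}$. A finite difference of order $p-1$ of $\nabla g$, with step $u$, equals $D^pg[u^{p-1},\cdot]+O(|u|^p)$. Also $\mathbb E|A_tz'|=O(d^{-1/2})$. So the $t$-th summand of $\mathbb E\widehat\nabla$ is
$$e^{-t/\tau}A_t^T\,\lambda'\mu^{p-1}\big(e+O(\theta+d^{-c})\big).$$
By regularity, $e^{(s-t)/\tau}A_sA_t^T=I+O(d^{-c})$ for $s\ge t$, and $\|e^{-t/\tau}A_t-A_0\|\le C\sqrt h+d^{-c}$.

Put $b=\widehat\nabla/(\lambda'\mu^{p-1})$ and $\varsigma=d/(\sqrt M\mu^{p-1})$. Apply Lemma 4 to the rows of all later matrices $A_s$ in the window. Except with probability $e^{-c\log^2d}$,
$$\begin{gathered}b\text{ represents }e\text{ within }C(\theta+d^{-c}+\varsigma d^{-1/2}\log d),\\ |b-A_0^Te|\le C(\theta+d^{-c}+\sqrt h+\varsigma).\end{gathered}\tag{A.5}$$

Choose $\bar\mu=d^{-c_2}\ge\mu_0$, with $c_2>0$ so small that $d^2\bar\mu^{-2p}=o(h\tau)$. Until $\bar\mu$ is reached, set
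$$\mu_{i+1}=\min\{\bar\mu,\ 2^{(3/2)^i}\mu_0\}\ \text{ in case (a)},\qquad\mu_{i+1}=\min\{\bar\mu,\ d^{c/4}\mu_i\}\ \text{ in case (b)},$$
where $c$ is the constant in (b). This takes $O(\log\log d)$ steps in case (a) and $O(1)$ steps in case (b).

Probe with $w_i$ for $M_i=\lceil C_1d^2\mu_{i+1}^2\mu_i^{2-2p}\rceil$ rounds, and put $w_{i+1}=\mu_{i+1}b$. Then $\varsigma\le C_1^{-1/2}/\mu_{i+1}$. For a large constant $C_1$, (A.5) gives $|w_{i+1}|\le\omega/p$. Since $\mu_1\sqrt d$ is at least a positive power of $d$, the relative errors satisfy $\theta_{i+1}\le C(\theta_i+d^{-c})$. They therefore stay below $d^{-c}(\log d)^C$.

A last probe, with $\mu=\bar\mu$ and $M=\lceil d^2\bar\mu^{-2p}\rceil$, has $\varsigma\le\bar\mu$. By (A.5) it returns the required vector.

It remains to bound the length. In case (a), $M_i\le8C_1d^2\mu_0^{4-2p}(\mu_0/\mu_i)$, so $\sum M_i\le CC_1h\tau/K_0$. This is at most $h\tau/(2k)$ for large $K_0$. In case (b), $M_i\le Cd^{p+c/2}\le Cd^{-c/2}h\tau$.

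(ii) Let $w_0$ be drawn at time $t$. Its projection onto the row space of $A_t$ has density proportional to $(1-p^2|u|^2/\omega^2)^{(d-k-2)/2}$. Hence $|e^{t/\tau}A_tw_0-\mu_0e|\le\mu_0/d$ with probability at least $d^{-C}e^{-Cd\mu_0^2}$. On this event, regularity shows that the projection represents $\mu_0e$ within $d^{-c}\mu_0$.

Given the projection, the remainder $w^\perp$ is uniform on a sphere in $\ker A_t$. With probability $1-o(1)$,
$$|A_sw^\perp|\le\|A_s-A_t\|\,d^{-1/2}\log d$$
for all $s$ in the window. In case (a) this is at most $d^{-c}\mu_0$. In case (b) the same holds during the first probe, since there $\|A_s-A_t\|\le d^{-c}$. ∎

### A.6. Proof of Lemma 6

Let $Z_t=\sqrt dA_t$ and $U_t=Z_tw_t$. Then
$$U_{t+1}=\rho^2U_t+\rho\iota\,r_tZ_tz_t+\iota G_{t+1}w_{t+1}.$$
Put $\psi(s)=s^2/2-s^p/p$, so that $y^2\psi(1)=\Gamma$. For a small constant $\delta'>0$, define
$$\phi_0=0,\qquad\phi_{t+1}=\phi_t+\iota^2(|\psi'(\phi_t)|+\delta').$$
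Let $T=O(\tau)$ be the first index with $\phi_T\ge K$, and let $\mu=\phi_Ty/\sqrt d$. Call round $t$ *good* if
$$\|A_tA_t^T-I\|\le d^{-c_0},\qquad|U_t-y\phi_te|\le\log d,\qquad\big||w_t|^2-1\big|\le\log^{-2}d .$$

We have $\nabla P(e)=p\lambda e$ and $\beta y^{p-2}=(1+o(1))\iota$. In a good round, the identity used in A.4 and Taylor's formula give the conditional expectations
$$\mathbb E_t[r_tZ_tz_t]=\iota y(\phi_t^{p-1}e+o(1)),\qquad\mathbb E_t[U_{t+1}-U_t]=-\iota^2y\big(\psi'(\phi_t)e+o(1)\big).$$

**Change of measure.** Define a law $\mathbb Q$ as follows. While all rounds have been good, give $\eta_t$ the mean $\langle\pi_t,Z_tz_t\rangle$ and give $G_{t+1}$ the mean $\pi_tw_{t+1}^T/|w_{t+1}|^2$. Here $\pi_t\in\mathbb R^k$ is chosen before $z_t$. This adds $\iota(\rho A_tA_t^T+I)\pi_t$ to the conditional mean of $U_{t+1}$.

Choose $\pi_t$ so that $U_t-y\phi_te$ is a martingale under $\mathbb Q$. Then
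$$\pi_t=\iota y\big((\psi'(\phi_t)_++\delta'/2)\,e+o(1)\big).$$
Since $|w_{t+1}|\ge\rho|w_t|\sin\angle(w_t,z_t)$, the conditional mean of $|w_{t+1}|^{-2}$ is at most $1+o(1)$. So round $t$ adds at most $(1+o(1))|\pi_t|^2$ to the relative entropy, and
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le y^2\sum_{t<T}(\psi'(\phi_t)_++\delta')(\phi_{t+1}-\phi_t)+o(y^2)\le\Gamma+(K+1)\delta'y^2+o(y^2).$$

**Behaviour under $\mathbb Q$.** Stop all processes at the first round that is not good. We may assume that $A_0$ satisfies the first condition. The martingale $U_t-y\phi_te$ starts with second moment $O(1)$, and its increments have variance $O(1/\tau)$. By Doob's inequality it stays below $\log d$ with probability $1-o(1)$.

Next,
$$|w_{t+1}|^2-1=\rho^2(|w_t|^2-1)+2\rho\iota\,r_t\langle w_t,z_t\rangle+\iota^2(r_t^2-1).$$
Under $\mathbb Q$, the conditional means of $r_t\langle w_t,z_t\rangle$ and $r_t^2-1$ are $O(\iota y^2/d)$ and $O(y^2/d)$. The last two terms of the display have conditional variance $O(1/(\tau d))$. Multiply by $\rho^{-2(t+1)}=O(1)$ and apply Doob's inequality. This gives $\big||w_t|^2-1\big|\le d^{-c}$ throughout, with probability $1-o(1)$. With the same probability $|\langle w_t,z_t\rangle|\le d^{-1/4}$ throughout, and then $|x_t|\le1$.

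Let $\mathcal S$ be the event that the condition on $A_tA_t^T$ fails for some $t\le T$, or that all rounds are good and all strategies lie in $B_d$. We have shown that $\mathbb Q(\mathcal S)=1-o(1)$. The data processing inequality gives
$$\log\mathbb P(\mathcal S)\ge-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\mathcal S)}\ge-(1+\delta/2)\Gamma$$
for small $\delta'$.

If all rounds are good, then $|A_Tw_T-\mu e|\le d^{-1/2}\log d$. Given the past, $e^{s/\tau}A_{T+s}w_T-A_Tw_T$ is centred Gaussian with variance $O(1/d)$ for $s\le\tau$. With probability $1-o(1)$, all these vectors have norm at most $d^{-1/2}\log d$. Since $\mu\ge d^{-1/2+c}$, the lemma follows. ∎

### A.7. Proof of Lemma 7

During one step, all the matrices $A_t$ lie within $o(1)$ of a matrix $\bar A$ with orthonormal rows. Put $f(x)=g(\bar Ax)$ and $x^+=\Pi(x+\varepsilon\nabla f(x))$. Since $d/\sqrt M=o(1)$, Lemma 4 shows that the actual step ends within $o(1)$ of $x^+$, except with probability $e^{-d}$. A union bound covers all steps.

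If $\varepsilon\sup\|\nabla^2g\|\le1$, the usual inequality for a projected gradient step gives
$$f(x^+)\ge f(x)+|x^+-x|^2/(2\varepsilon).$$
The quantity $|x^+-x|$ is a continuous function, independent of $d$, of the pair $(\bar Ax,\ |x-\bar A^T\bar Ax|)$. This pair ranges over a compact subset of $\mathbb R^{k+1}$. The function vanishes only when $\bar Ax$ is a critical point of $g$, or of its restriction to the sphere of radius $1-\varepsilon$.

By Sard's theorem, the corresponding critical values form a compact null set. Choose an interval $[g_1,g_2]\subset(g_0-\varepsilon,g_0)$ of positive length that avoids them. By compactness, $f(x^+)\ge f(x)+c$ whenever $f(x)\in[g_1,g_2]$.

Thus an actual step never lowers the mean reward by more than $o(1)$, and it raises the mean reward whenever that lies in $[g_1,g_2]$. Starting above $g_2$, the mean reward never falls below $g_1-o(1)>g_0-\varepsilon$. ∎
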